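\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Elementary Proofs for Decision-Relevant\\ Forecast Calibration}
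\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many calibration tests leave the conditional mean of an outcome only partly determined. \citet{preciado} studies what this means for a predictive controller, through an adversarial duality theorem and through coverage and test-budget theorems for shifts of the operating law. We reprove these results at full strength. The duality theorem follows from the parallelogram law and one elementary multiplier lemma, applied once globally and once in each context. The proof uses no weak topology, and it avoids the theorems of Banach--Alaoglu, Dunford--Pettis and Sion. All parts of the test-budget theorem follow from one identity for the worst-shift bias of a fixed residual. This second simplification is smaller, because the classical dimension count remains. It also gives more: the spectral tests are optimal against small probability-feasible residuals at every budget.
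\end{abstract}

\section{Introduction}

A predictive controller observes a context $z$, receives a forecast $V(z)$, and scores a plan $a$ by an affine utility $U_z(a,p)=c_z(a)+r_z(a)^\top p$. Calibration tests constrain the true conditional mean $q$ through finitely many moments of $q-V$. Two questions follow. Which policy does best against every $q$ that passes the tests? Which further tests keep the forecast-based evaluation of a fixed policy unbiased when context frequencies change? \citet{preciado}, called the source below, answers both. Our subject is the proofs.

\subsection{A scalar example}
\label{sec:example}
Take two equally likely contexts, $p\in[-1,1]$, $V=0$, and $U_z(a,p)=ap$. The feasible plans are $\{-1,1\}$ in the first context and $\{1/2\}$ in the second. The only test is the constant, so the admissible means satisfy $q_2=-q_1$. A controller who knew $q$ would earn $\frac12(|q_1|-q_1/2)$, which is smallest at $q=0$. Both plans of the first context are best responses to this mean. However, a policy with average plan $\bar a$ in that context has worst-case value
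\[
 \min_{|q_1|\le1}\tfrac12(\bar a-\tfrac12)q_1=-\tfrac12|\bar a-\tfrac12|.
\]
The only maximin policy therefore plays $a=1$ with probability $3/4$. Neither deterministic best response is maximin.

The worst-case mean does not reveal this mixture, but the Lagrange multiplier does. It equals $-1/2$, and adding its contribution to the utility turns the first context into an unconstrained game with payoff $(a-\frac12)p$. The optimal mixture in that game is the one above. We construct the policy in the same way in general.

\subsection{Contributions and use}
The source does not label a single theorem as its main one. It presents the operating-shift results (its Theorems 10.1 and 10.2, which extend its Theorem 5.5) as the main extension, while its most demanding proof is that of the duality theorem (its Theorem 6.2). We prove all four statements and use none of its lemmas.

Theorem~\ref{thm:dual} is the duality theorem. The source puts the weak-$*$ topology on conditional means and the weak $L_1$ topology on policy payoffs. It proves compactness on both sides, checks semicontinuity, and applies Sion's theorem. It obtains the multiplier separately, from a subgradient and a bounded right inverse. We obtain the multiplier from Lemma~\ref{lem:mult}, whose proof only chooses real numbers between sets of slopes. The same lemma then supplies the policy in each context. We never topologize or optimize over a space of policies.

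Theorem~\ref{thm:budget} is the test-budget theorem. The source argues separately for the worst shift, the worst residual, the reduction to orthogonal tests, the optimal budget and the rank. We maximize over shifts first, with the residual fixed. The reduction is then unnecessary, and the other four conclusions come from one formula. The lower bound produces a bounded residual, which gives the new Corollary~\ref{cor:feasible}. The span and coverage statements (Theorem~\ref{thm:span}) need only one projection. We include the source's argument for completeness and claim no improvement there.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\E$ for expectation under the operating law $\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu;\R^d)$. The essential supremum of $|f|$ is $\|f\|_\infty$.

\section{Related Work}

\paragraph{Partial calibration and minimax decisions.}
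Decision calibration is due to \citet{zhao}. The description of a robust policy through a multiplier and a pointwise worst-case mean is due to \citet[Theorem 3.1]{kiyani}. Their proof also invokes the minimax theorem of \citet{sion}, and then takes a best response to the worst-case mean. The source adds explicit attainment conditions and randomized plans, and shows that an arbitrary best response can fail. Section~\ref{sec:example} is a variant of its examples.

\paragraph{Multipliers for finitely many constraints.}
Our convexity tools are classical. Lemma~\ref{lem:mult} is a multiplier rule of the kind studied by \citet{borwein}, proved by the one-dimensional step of the Hahn--Banach theorem. \citet{simons} derives multiplier rules and minimax theorems from a common Hahn--Banach statement. Lemma~\ref{lem:local} is a form of von Neumann's finite-dimensional minimax theorem. The attainment step adapts the usual proof of the Hilbert projection theorem, and separating a problem by pricing its coupling constraints is standard \citep{everett}. What we add is the arrangement that removes the infinite-dimensional minimax step.

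\paragraph{Transfer and widths.}
Transfer of calibration through density-ratio tests goes back to \citet{kim}. The optimal test budget is the Kolmogorov width of an ellipsoid \citep{pinkus}, which is closely tied to low-rank approximation in the spectral norm \citep{floater}. The dimension count in our lower bound is the classical one, and the source uses it too. We apply it to residuals, whereas the source applies it to shifts.

\paragraph{Organization.}
Section~\ref{sec:setup} gives the model and the background facts. Section~\ref{sec:dual} proves duality, and Section~\ref{sec:shift} treats operating shifts. These two sections are independent. Section~\ref{sec:discussion} states the limits of the simplification.

\section{Predictive Control with Partially Calibrated Forecasts}
\label{sec:setup}

Let $(\calZ,\calF,\mu)$ be a complete probability space of contexts. In the source, $z=(h,v)$ is a history--forecast pair and $V(z)=v$. The measurable forecast $V$ takes values in a nonempty compact convex set $\calP\subset\R^d$. The tests $\psi_1,\ldots,\psi_k:\calZ\to\R^d$ are bounded and measurable, with span $\calS$. Let $\calD$ be the set of measurable maps with values in $\calP$ almost surely, and put
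\[
 T(q)=\bigl(\langle\psi_i,q-V\rangle\bigr)_{i=1}^k,
 \qquad \calQ=\{q\in\calD:T(q)=0\}.
\]
The ambiguity set $\calQ$ is convex and contains $V$.

\begin{assumption}[Compact plans and an integrable envelope]
\label{as:plans}
The feasible sets $\calA(z)$ are nonempty compact subsets of a compact metric space $A_0$ and have a measurable graph. The functions $c_z(a)\in\R$ and $r_z(a)\in\R^d$ are jointly measurable and continuous in $a$. For some $\beta\in L_1(\mu)$, almost every $z$ satisfies $|c_z(a)|+|r_z(a)|\le\beta(z)$ on $\calA(z)$.
\end{assumption}

\begin{assumption}[Interior forecasts]
\label{as:interior}
Let $L=\Span(\calP-\calP)$. For some $\rho>0$, almost every $z$ satisfies $V(z)+u\in\calP$ whenever $u\in L$ and $|u|\le\rho$.
\end{assumption}

A policy $\pi$ is a measurable probability kernel concentrated on $\calA(z)$. Write $J(\pi,q)=\E\int U_z(a,q(z))\,\pi(da\mid z)$. A policy is \emph{maximin} if it maximizes $\inf_{q\in\calQ}J(\pi,q)$. For $\eta\in\R^k$, put $\psi_\eta=\sum_i\eta_i\psi_i$ and
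\begin{align*}
 \val_z(p)&=\max_{a\in\calA(z)}U_z(a,p),
 &F(q)&=\E\val_z(q(z)),\\
 \ell_\eta(z,p)&=\val_z(p)+\psi_\eta(z)^\top(p-V(z)),
 &\gamma_\eta(z)&=\min_{p\in\calP}\ell_\eta(z,p).
\end{align*}
The dual function is $G(\eta)=\E\gamma_\eta$.

\paragraph{Background facts.}
Beyond basic integration theory and linear algebra, we use two facts. The source's proof also relies on convex-hull representation and measurable selection.
\begin{enumerate}
\item[(C)] If $E\subset\R^n$ is nonempty and compact, and $y^\top x\le\max_{e\in E}e^\top x$ for all $x\in\R^n$, then $y$ is a convex combination of $n+1$ points of $E$ \citep[Theorems 13.1, 17.1 and 17.2]{rockafellar}.
\item[(M)] If $Y$ is a compact metric space and $\Gamma\subset\calZ\times Y$ is product measurable, then the projection of $\Gamma$ onto $\calZ$ lies in $\calF$. On that projection there is a measurable map $y$ with $(z,y(z))\in\Gamma$ \citep[Theorems III.22 and III.23]{castaing}.
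\end{enumerate}

\paragraph{Measurability and integrability.}
Under Assumption~\ref{as:plans}, each set $\{z:\val_z(p)>t\}$ is a projection as in (M). Also, $\val_z$ is convex and Lipschitz in $p$. Hence $\val$ and $\ell_\eta$ are jointly measurable. The function $\gamma_\eta$ is measurable as an infimum over a countable dense subset of $\calP$. The envelope gives one integrable bound for $|U_z(a,p)|$ over all feasible $a$ and all $p\in\calP$. Thus $J$ and $G$ are finite, and $F$ is bounded and convex on $\calD$.

\section{Adversarial Values from One Multiplier Lemma}
\label{sec:dual}

\begin{lemma}[Multipliers under reflection]
\label{lem:mult}
Let $X$ be a convex subset of a real vector space, $f:X\to\R$ convex, $\Phi:X\to\R^n$ affine, and $m\in\R$. Suppose that
\begin{equation}
 \text{for each }x\in X\text{ there are }x'\in X\text{ and }\varepsilon>0
 \text{ with }\Phi(x')=-\varepsilon\Phi(x).
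 \label{eq:reflect}
\end{equation}
If $f\ge m$ on $\{\Phi=0\}$, then $f+\eta^\top\Phi\ge m$ on $X$ for some $\eta\in\R^n$.
\end{lemma}
\begin{proof}
First let $n=1$. If $\Phi\equiv0$, take $\eta=0$. Otherwise $\Phi$ takes both signs. Whenever $\Phi(x)=\alpha>0$ and $\Phi(x')=-\alpha'<0$, the map $\Phi$ vanishes at $(\alpha'x+\alpha x')/(\alpha+\alpha')$. Convexity gives $\alpha'f(x)+\alpha f(x')\ge(\alpha+\alpha')m$, that is,
\[
 \frac{m-f(x)}{\alpha}\le\frac{f(x')-m}{\alpha'}.
\]
Any $\eta$ between the supremum of the left side and the infimum of the right side works.

For $n>1$, condition~\eqref{eq:reflect} holds for $(\Phi_1,\ldots,\Phi_{n-1})$ on the convex set $\{\Phi_n=0\}$. By induction, some $f+\sum_{i<n}\eta_i\Phi_i$ is at least $m$ on that set. Apply the case $n=1$ on $X$ to this function and $\Phi_n$.
\end{proof}

\begin{lemma}[A mixture for one context]
\label{lem:local}
Under Assumption~\ref{as:plans}, for each $z$ and $\eta$ there are $a_1,\ldots,a_{d+2}\in\calA(z)$ and probabilities $\theta_1,\ldots,\theta_{d+2}$ such that
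\begin{equation}
 \sum_i\theta_iU_z(a_i,p)+\psi_\eta(z)^\top(p-V(z))\ge\gamma_\eta(z)
 \qquad\text{for all }p\in\calP.
 \label{eq:local}
\end{equation}
They can be chosen measurably in $z$.
\end{lemma}
\begin{proof}
Fix $z$ and omit it from the notation. For $x\in\R^{d+1}$ let $h(x)=\max_{a\in\calA}(c(a),r(a))^\top x$, so that $h(1,p)=\val(p)$. Apply Lemma~\ref{lem:mult} on $\R^{d+1}\times\calP$ with
\[
 f(x,p)=h(x)+\psi_\eta^\top(p-V),\qquad \Phi(x,p)=(1,p)-x,\qquad m=\gamma_\eta.
\]
Condition~\eqref{eq:reflect} holds because $\Phi$ is onto. We obtain $y\in\R^{d+1}$ with
\[
 \bigl[h(x)-y^\top x\bigr]+y^\top(1,p)+\psi_\eta^\top(p-V)\ge\gamma_\eta
 \qquad\text{for all }x\in\R^{d+1},\ p\in\calP.
\]
The bracket is positively homogeneous in $x$ and bounded below, so it is nonnegative. By (C), $y=\sum_i\theta_i(c(a_i),r(a_i))$ for some feasible $a_i$ and probabilities $\theta_i$. Setting $x=0$ gives~\eqref{eq:local}.

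By continuity it suffices to impose~\eqref{eq:local} on a countable dense subset of $\calP$. The admissible tuples $(z,(a_i),(\theta_i))$ therefore form a product-measurable set, and (M) gives a measurable choice.
\end{proof}

\begin{theorem}[Attained duality and saddle policies; Preciado, Theorem 6.2]
\label{thm:dual}
Under Assumptions~\ref{as:plans} and~\ref{as:interior}:
\begin{enumerate}
\item $\min_{q\in\calQ}F(q)=\max_{\eta\in\R^k}G(\eta)$, and both extrema are attained. Call the common value $m$.
\item Let $\eta^\star$ be any maximizer. A map $q\in\calD$ is a minimizer of $F$ on $\calQ$ if and only if $T(q)=0$ and, almost surely, $q(z)$ minimizes $\val_z(p)+\psi_{\eta^\star}(z)^\top p$ over $\calP$.
\item There is a policy $\pi^\star$ such that, for every minimizer $q^{\rm adv}$,
\begin{equation}
 J(\pi,q^{\rm adv})\le m\le J(\pi^\star,q)
 \qquad\text{for all policies }\pi\text{ and all }q\in\calQ.
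 \label{eq:saddle}
\end{equation}
Thus $(\pi^\star,q^{\rm adv})$ is a saddle pair, and $\pi^\star$ is maximin with value $m$.
\item Every maximin policy is almost surely supported on the best responses to $q^{\rm adv}(z)$. If the best response is almost surely unique, it is the maximin policy. In general a best response need not be maximin, and randomization can be necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=\inf_\calQ F$.

\emph{The worst-case mean.} The sets $\calQ_n=\{q\in\calQ:F(q)\le m+1/n\}$ are nonempty, convex and decreasing. The numbers $\delta_n=\inf_{q\in\calQ_n}\|q\|^2$ are therefore nondecreasing, and they are bounded. Choose $q_n\in\calQ_n$ with $\|q_n\|^2\le\delta_n+1/n$. For $j\ge n$ the midpoint of $q_n$ and $q_j$ lies in $\calQ_n$, so
\[
 \|q_n-q_j\|^2=2\|q_n\|^2+2\|q_j\|^2-4\Bigl\|\frac{q_n+q_j}2\Bigr\|^2
 \le2(\delta_j-\delta_n)+\frac4n.
\]
The sequence is Cauchy in $L_2$, so a subsequence converges almost surely to some $q\in\calD$. Dominated convergence gives $T(q)=0$ and $F(q)=m$.

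\emph{The multiplier.} Let $\varepsilon=\rho/(1+\operatorname{diam}\calP)$. For $q\in\calD$, Assumption~\ref{as:interior} puts $q'=V-\varepsilon(q-V)$ in $\calD$, and $T(q')=-\varepsilon T(q)$. Lemma~\ref{lem:mult} gives $\eta^\star$ with
\[
 \E\,\ell_{\eta^\star}(z,q(z))=F(q)+\eta^{\star\top}T(q)\ge m
 \qquad\text{for all }q\in\calD.
\]
Taking for $q$ a pointwise minimizer of $\ell_{\eta^\star}$, chosen measurably by (M), shows that $G(\eta^\star)\ge m$. On the other hand, every $\eta$ and every $q\in\calQ$ satisfy
\[
 F(q)-G(\eta)=\E\bigl[\ell_\eta(z,q(z))-\gamma_\eta(z)\bigr]\ge0,
\]
with equality exactly when the nonnegative integrand vanishes almost surely. This proves parts 1 and 2.

\emph{The policy.} Let $\pi^\star$ play the mixture of Lemma~\ref{lem:local} for $\eta^\star$. For $q\in\calQ$, put $p=q(z)$ in~\eqref{eq:local} and integrate. The multiplier term has mean zero, so $J(\pi^\star,q)\ge G(\eta^\star)=m$. By the definition of $\val$, every policy satisfies $J(\pi,q^{\rm adv})\le F(q^{\rm adv})=m$. This proves part 3.

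A maximin policy $\pi$ consequently has $J(\pi,q^{\rm adv})=F(q^{\rm adv})$. The nonnegative gap $\val_z(q^{\rm adv}(z))-U_z(a,q^{\rm adv}(z))$ then vanishes almost surely under $\pi$, which gives the support and uniqueness claims. The example in Section~\ref{sec:example} satisfies both assumptions and proves the last sentence of part 4.
\end{proof}

\section{Coverage and Test Budgets for Operating Shifts}
\label{sec:shift}

As in the source, we now work in free coordinates, so that Assumption~\ref{as:interior} holds with $L=\R^d$. Let $g(z)=r_z(\pi_{\rm nom}(z))$ be the sensitivity of the frozen nominal plan, and assume it is essentially bounded. No other property of the controller is used. A density ratio is a bounded measurable $w\ge0$ with $\E w=1$. Under the law $w\,d\mu$, the evaluation bias is
\[
 B_w(q)=\E\bigl[w\,\{U_z(\pi_{\rm nom},q)-U_z(\pi_{\rm nom},V)\}\bigr]
       =\langle wg,q-V\rangle.
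\]
Write $P_\perp$ for the orthogonal projection onto $\calS^\perp$. It maps bounded fields to bounded fields, because it subtracts a linear combination of the tests.

\subsection{The required products}

\begin{theorem}[Exact coverage; Preciado, Theorems 5.5 and 10.1]
\label{thm:span}
Let $\mathcal W$ be a family of density ratios. Then $B_w$ vanishes on $\calQ$ for every $w\in\mathcal W$ if and only if $wg\in\calS$ for every $w\in\mathcal W$. If $wg\notin\calS$, then $a_w=P_\perp(wg)$ is bounded and nonzero, and for $0<\alpha\le\rho/\|a_w\|_\infty$,
\[
 V-\alpha a_w\in\calQ,\qquad B_w(V-\alpha a_w)=-\alpha\|a_w\|^2<0.
\]
\end{theorem}
\begin{proof}
For $q\in\calQ$ we have $q-V\perp\calS$, so $B_w(q)=\langle a_w,q-V\rangle$. This is zero if $a_w=0$. Otherwise take $q=V-\alpha a_w$, which lies in $\calQ$ because $a_w\perp\calS$ and $\|\alpha a_w\|_\infty\le\rho$.
\end{proof}
The case $\mathcal W=\{1\}$ is the sensitivity-span characterization.

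\subsection{One identity for the audit and the budget}

Let $\varphi:\calZ\to\R^s$ be bounded and measurable with $\E\varphi=0$. For $C\succ0$ and $R>0$ with $R\|C^{-1/2}\varphi\|_\infty\le1$, consider the density ratios
\[
 w_t=1+t^\top\varphi,\qquad t\in\calT=\{t\in\R^s:t^\top Ct\le R^2\}.
\]
Assume $g\in\calS$. Put $At=P_\perp(w_tg)=\sum_it_iP_\perp(\varphi_ig)$, and let $K$ be the Gram matrix of the fields $P_\perp(\varphi_ig)$. Let $v_1,\ldots,v_s$ be any orthonormal eigenbasis of $C^{-1/2}KC^{-1/2}$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_s\ge\lambda_{s+1}:=0$. Define
\[
 t^{(j)}=RC^{-1/2}v_j,\qquad f_j=At^{(j)},\qquad
 \sigma_j=R\sqrt{\lambda_j},\qquad \calU_b=\Span\{f_1,\ldots,f_b\}.
\]
Since $\langle f_i,f_j\rangle=R^2v_i^\top C^{-1/2}KC^{-1/2}v_j$, the fields $f_j$ are orthogonal with norms $\sigma_j$. They are bounded and lie in $\calS^\perp$. The nonzero ones are the left singular directions of $AC^{-1/2}$. The exposure left by a finite-dimensional space $\calU\subset L_2(\mu;\R^d)$ of additional tests is
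\[
 \calE(\calU)=\max_{t\in\calT}\dist(w_tg,\calS+\calU).
\]

\begin{theorem}[Worst shift and optimal test budget; Preciado, Theorem 10.2]
\label{thm:budget}
In this setting:
\begin{enumerate}
\item $\max_{t\in\calT}\|P_\perp(w_tg)\|=\sigma_1$, attained at $t^{(1)}$.
\item For $\kappa\ge0$, the supremum of $|\langle w_tg,\xi\rangle|$ over $t\in\calT$ and $\xi\perp\calS$ with $\|\xi\|\le\kappa$ is $\kappa\sigma_1$. If $\sigma_1>0$, it is attained at $t^{(1)}$ and $\xi^\star=-\kappa f_1/\|f_1\|$, and $V+\xi^\star\in\calQ$ whenever $\kappa\le\rho\|f_1\|/\|f_1\|_\infty$.
\item For $b\in\{0,\ldots,s\}$, we have $\min_{\dim\calU\le b}\calE(\calU)=\sigma_{b+1}$, attained by the space of bounded tests $\calU_b\subset\calS^\perp$. The least number of added directions that covers the whole family is $\rank K$.
\end{enumerate}
\end{theorem}

\begin{proof}
The shifts in $\calT$ are the vectors $t=\sum_ju_jt^{(j)}$ with $|u|\le1$. For $\xi\perp\calS$ we have $\langle w_tg,\xi\rangle=\sum_ju_j\langle f_j,\xi\rangle$, and hence
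\begin{equation}
 N(\xi):=\max_{t\in\calT}|\langle w_tg,\xi\rangle|
 =\Bigl(\sum_j\langle f_j,\xi\rangle^2\Bigr)^{1/2}.
 \label{eq:identity}
\end{equation}
Expanding in the orthogonal fields $f_j$ gives
\begin{equation}
 N(\xi)\le\sigma_{b+1}\|\xi\|\quad\text{if }\xi\perp\calS+\calU_b,
 \qquad
 N(\xi)\ge\sigma_{b+1}\|\xi\|\quad\text{if }b<s\text{ and }\xi\in\calU_{b+1}.
 \label{eq:two}
\end{equation}
The distance from a field to a closed subspace is its largest pairing with a vector of norm at most one orthogonal to that subspace. Thus
\[
 \calE(\calU)=\sup\{N(\xi):\xi\perp\calS+\calU,\ \|\xi\|\le1\},
\]
and $\calE(\calU_b)\le\sigma_{b+1}$. Conversely, suppose $\dim\calU\le b$ and $\sigma_{b+1}>0$. Then $\calU_{b+1}$ has dimension $b+1$, so it contains a unit vector orthogonal to $\calU$, and $\calE(\calU)\ge\sigma_{b+1}$. This proves the formula in part 3. Its value is zero exactly when $b\ge\rank K$.

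The values in parts 1 and 2 are the case $b=0$, scaled by $\kappa$ in part 2. The stated optimizers attain them because $P_\perp(w_{t^{(1)}}g)=f_1$. The condition on $\kappa$ says that $\|\xi^\star\|_\infty\le\rho$.
\end{proof}

\subsection{Probability-feasible bias at every budget}

The unit vector in the lower bound is a bounded residual, so a small multiple of it is feasible. Define
\[
 W_\kappa(\calU)=\sup\bigl\{|B_{w_t}(q)|:\ t\in\calT,\ q\in\calD,\
 q-V\perp\calS+\calU,\ \|q-V\|\le\kappa\bigr\}.
\]

\begin{corollary}[Feasible optimality at small radii]
\label{cor:feasible}
Let $b<\rank K$, and let $M_b<\infty$ be the maximum of $\|\xi\|_\infty$ over unit vectors $\xi\in\calU_{b+1}$. Whenever $\dim\calU\le b$,
\[
 W_\kappa(\calU_b)\le\kappa\,\sigma_{b+1},
 \qquad
 W_\kappa(\calU)\ge\min\{\kappa,\rho/M_b\}\,\sigma_{b+1}.
\]
In particular, if $\kappa\le\rho/M_b$, then $\calU_b$ minimizes $W_\kappa$ among these spaces.
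\end{corollary}
\begin{proof}
The upper bound is the first half of~\eqref{eq:two}. For the lower bound, take a unit vector $\xi\in\calU_{b+1}$ orthogonal to $\calU$. Then $q=V+\min\{\kappa,\rho/M_b\}\xi$ is admissible, and the second half of~\eqref{eq:two} applies.
\end{proof}

For example, take $n$ equally likely contexts, $\calP=[0,1]$, $V=1/2$ and $\kappa=\rho=1/2$. The norm constraint is then vacuous, and $M_b\le\sqrt n$. The spectral tests therefore leave at most $\sqrt n$ times the smallest achievable feasible bias. Example 10.8 of the source has a ratio asymptotic to $\sqrt n/1.2$ in this setting, so that example is extremal up to a constant factor.

\section{Discussion and Limitations}
\label{sec:discussion}

\paragraph{What the duality proof uses.}
Only $k$ moments couple the contexts. Once they are priced, the pointwise inequality~\eqref{eq:local} certifies a policy against all of $\calQ$. No multiplier or minimax theorem is quoted, and (M) serves only to make values and pointwise choices measurable. Assumption~\ref{as:interior} enters only through~\eqref{eq:reflect} for $T$ on $\calD$, and that condition can replace it in Theorem~\ref{thm:dual}. The proof establishes existence and does not supply an algorithm.

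\paragraph{Limits of the spectral simplification.}
With $g=1$ and $\calS$ the constants, every positive semidefinite $K$ arises from suitable bounded centered features. Theorem~\ref{thm:budget} therefore contains the width formula for finite-dimensional ellipsoids. We do not claim a simpler proof of that classical formula. The saving lies in deriving the audit, the budget and the feasible witnesses together from~\eqref{eq:identity}. The source's finite-sample certificates and numerical studies are outside our scope.

\section{Conclusion}

The calibration game can be solved one context at a time after its multiplier is found, and one elementary lemma gives both the multiplier and the mixtures. For operating shifts, the worst-shift bias of a single residual determines the exposure, the optimal tests and the minimum augmentation rank.

\end{document}
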